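# Spheres, Euler characteristics and the minimax equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can prevent the minimax equality for a function $f:X\times Y\to{\bf R}$ when no convexity is available. Let $Y$ be compact and finite-dimensional and let $f$ be upper semicontinuous. If the level sets of the partial functions are acyclic at a single level inside the minimax gap, we prove that $X$ and $Y$ are homology spheres of the same dimension. For semialgebraic $f$, neither connectedness nor joint semicontinuity is needed: odd Euler characteristic is enough. Both results come from a Fubini principle rather than from a fixed point theorem. We also characterize the metric continua which can replace the real interval in a minimax theorem of Ricceri.

&nbsp;

By Sion's theorem ([15]), a function $f:X\times Y\to{\bf R}$ satisfies
$$\sup_Y\inf_Xf=\inf_X\sup_Yf\tag{1}$$
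when $X,Y$ are compact convex sets, the sublevel sets of each $f(\cdot,y)$ are closed and convex, and so are the superlevel sets of each $f(x,\cdot)$.

Convexity has been replaced by topological conditions mainly in two ways. The first assumes that finite intersections of level sets are connected ([21], [10], [8]). The second assumes that single sets are contractible or acyclic, and applies a fixed point theorem on a convex set or an absolute neighbourhood retract ([4], [11], [7]).

Ricceri showed that connectedness of the single sublevel sets is enough when $Y$ is a real interval ([12]). In [13] he also weakened the quasi-concavity of $f(x,\cdot)$ to the connectedness of its set of global maxima. To show the role of the interval, he gave the example
$$X=Y=S^1,\qquad f(x,y)=\langle x,y\rangle\ .\tag{2}$$

This leaves three questions. How special is (2)? Is connectedness really needed? Which spaces can take the place of the interval? The present paper answers each of them.

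All spaces are non-empty. For $r\in{\bf R}$, put
$$A_r(y)=\{x\in X:f(x,y)<r\},\qquad B_r(x)=\{y\in Y:f(x,y)\geq r\},$$
$$X_r=\{x\in X:B_r(x)=\emptyset\},\qquad Y_r=\{y\in Y:A_r(y)=\emptyset\}.$$
At most one of $X_r,Y_r$ is non-empty. Both are empty when $r$ lies in the *gap* of $f$, that is, strictly between the two sides of (1).

Fix a field $k$ of coefficients. We use singular homology $H_*$ in $X$, and Čech cohomology $H^*$ for closed subsets of $Y$. A set is *acyclic* if it has the homology (resp. cohomology) of a point. We call $r$ an *acyclic level* if each of the sets $A_r(y)$, $B_r(x)$ is empty or acyclic. A compact Hausdorff space $Y$ has *finite cohomological dimension* if, for some $N$, one has $H^j(Y;{\cal F})=0$ for all $j>N$ and all sheaves ${\cal F}$ of $k$-vector spaces. This holds if $Y$ has finite covering dimension.

*Definable* means definable in a fixed o-minimal expansion of the real field ([5]). The semialgebraic sets and functions are the basic example. We write $\chi$ for the alternating sum of the Betti numbers.

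A *continuum* is a compact connected Hausdorff space. It is *hereditarily unicoherent* if any two of its subcontinua have connected (possibly empty) intersection. As in [13], a function $g$ is *inf-connected* (resp. *relatively inf-compact*) if each set $\{g<r\}$ is connected (resp. contained in a compact set).

The three answers are the following.

**THEOREM 1.** - *Let $X$ be a topological space, let $Y$ be a compact Hausdorff space of finite cohomological dimension, and let $f:X\times Y\to{\bf R}$ be upper semicontinuous. Let $r$ be an acyclic level. Then:*

*$(i)$ if $X_r$ and $Y_r$ are empty, in particular if $r$ lies in the gap of $f$, there is an integer $n\geq0$ such that $X$ has the homology of $S^n$ and $Y$ has the cohomology of $S^n$;*

*$(ii)$ if $X$ is acyclic, then $X_r$ is empty or acyclic; if $Y$ is acyclic, then $Y_r$ is empty or acyclic.*

**THEOREM 2.** - *Let $X,Y$ be definable sets, with $Y$ compact, and let $f:X\times Y\to{\bf R}$ be definable and upper semicontinuous in each variable separately. Assume that, for some integer $m\geq2$:*

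*$(a_2)$ at least one of $\chi(X),\chi(Y)$ is congruent to $1$ modulo $m$;*

*$(b_2)$ for each $r$ in a dense subset of ${\bf R}$, every non-empty set $A_r(y)$ or $B_r(x)$ has Euler characteristic congruent to $1$ modulo $m$.*

*Then $(1)$ holds.*

**THEOREM 3.** - *Let $X$ be a topological space, let $Y$ be a hereditarily unicoherent continuum, and let $f:X\times Y\to{\bf R}$ be upper semicontinuous. Assume that:*

*$(a_3)$ each $f(\cdot,y)$ is continuous, relatively inf-compact and inf-connected;*

*$(b_3)$ each $f(x,\cdot)$ has a connected set of global maxima.*

*Then $(1)$ holds. Conversely, if $Y$ is a metric continuum which is not hereditarily unicoherent, there is a continuous $f:S^1\times Y\to{\bf R}$ which satisfies $(a_3)$ and $(b_3)$ but not $(1)$.*

**REMARK 1.** - In (2), every level in the gap is acyclic. Theorem 1 says that, homologically, this example and its analogues on $S^n$ are the only ones. On contractible polyhedra, the bare equality (1) is classical ([4]). The new points are the classification $(i)$, which uses one level only and no local regularity of the spaces, and the assertion $(ii)$.

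For $m=2$, Theorem 2 asks only for odd Euler characteristics. It assumes no set to be connected, and it appears to be new even for contractible level sets.

When $Y$ is an interval, Theorem 3 is the case of Theorem 2 of [13] in which all the functions $f(\cdot,y)$ are inf-connected and relatively inf-compact. But $Y$ may also be a solenoid or Bellamy's tree-like continuum ([1]), which lack the fixed point property. It may be one of Bing's hereditarily indecomposable continua, which occur in every finite or infinite dimension ([2]).

**REMARK 2.** - The next three examples delimit Theorems 1 and 2. In each of them, $X$, $Y$ and all the non-empty sets $A_r(y),B_r(x)$ are contractible, while the two sides of (1) are $0$ and $1$.

*The dimension assumption cannot be dropped from Theorem 1.* Take the unit sphere of $\ell^2$ as $X$, the unit ball with its weak topology as $Y$, and the continuous function $f(x,y)=\langle x,y\rangle$.

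*Separate upper semicontinuity is not enough without definability.* Let $X=\{(u,v)\in{\bf R}^2:u+v\geq0\}$ and $Y=[-2,2]$. Put $h(u,v)=\arctan u$ if $\lceil v\rceil\leq\lceil u\rceil$, and $h(u,v)=-\arctan v$ otherwise. The non-empty fibres of $h$ are the origin and the segments
$$\{c\}\times[-c,\lceil c\rceil],\qquad[-c,\lceil c\rceil-1]\times\{c\}\qquad(c>0).$$
Each is closed and meets $\partial X$ only at one endpoint, so its complement in $X$ is contractible. Let $f$ be the characteristic function of the graph of $h$.

*Sion's semicontinuity assumptions are not enough, even if $f$ is semialgebraic and $f(x,\cdot)$ is quasi-concave.* Let $Y$ be a triangle with vertices $y_0,y_1,y_2$ and barycentric coordinates $\lambda_0,\lambda_1,\lambda_2$. Put $g(y_0)=1$ and, elsewhere,
$$g=\min\left\{\lambda_0,\ \frac{\lambda_1}{\lambda_1+\lambda_2},\ \frac{\lambda_2}{\lambda_1+\lambda_2}\right\}.$$
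This function is upper semicontinuous and quasi-concave, and it vanishes exactly on $\partial Y\setminus\{y_0\}$. Let $X$ be a square with consecutive vertices $z_0,z_1,z_2,z_3$. Define $f(x,\cdot)$ to be:

- the constant $1$, for $x$ in the interior of $X$;
- the characteristic function of $\{y_0\},\{y_1\},\{y_2\},\{y_0\}$, for $x=z_0,z_1,z_2,z_3$ respectively;
- the characteristic function of $[y_0,y_1],[y_1,y_2],[y_2,y_0]$, for $x$ in the open sides $z_0z_1$, $z_1z_2$, $z_2z_3$ respectively;
- $\min\{1,g/t\}$, for $x=(1-t)z_3+tz_0$ with $0<t<1$.

Each $f(x,\cdot)$ is upper semicontinuous and quasi-concave. For $0\leq r<1$, the set $\{x\in X:f(x,y)\leq r\}$ is a closed arc of $\partial X$. So each $f(\cdot,y)$ is lower semicontinuous, with contractible sublevel sets.

&nbsp;

We shall use two groups of known facts. If ${\cal S}$ is a sheaf and $U$ is open, ${\cal S}_U$ denotes the extension by zero of ${\cal S}|_U$.

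**THEOREM A** ([3], Chapter II). - *Let $Y$ be a compact Hausdorff space of finite cohomological dimension. The constant sheaf $k$ has a finite resolution $0\to k\to{\cal S}^0\to\dots\to{\cal S}^N\to0$ by soft sheaves of $k$-vector spaces. Soft sheaves have no cohomology in positive degrees. Direct sums of soft sheaves are soft, and $\Gamma(Y;\cdot)$ commutes with direct sums. If $B$ is closed and $U=Y\setminus B$, then ${\cal S}^q_U$ is soft and*
$$0\to\Gamma(Y;{\cal S}^\bullet_U)\to\Gamma(Y;{\cal S}^\bullet)\to\Gamma(B;{\cal S}^\bullet)\to0$$
*is an exact sequence of complexes, which compute $H^*(Y,B)$, $H^*(Y)$ and $H^*(B)$. Finally, $H^*(B)$ is the direct limit of the cohomology of the closed neighbourhoods of $B$.*

**THEOREM B** ([5], Chapters 4 and 8). - *A definable set is definably homeomorphic to a union of open simplices of a finite complex, in such a way that a given definable subset is also a union of open simplices. The sum $E$ of the numbers $(-1)^{\dim\sigma}$ over the open simplices depends only on the set, is additive, and equals $\chi$ on compact sets. For definable functions $\varphi$ with finitely many integer values, the integral $\int\varphi\,dE=\sum_jj\,E(\varphi^{-1}(j))$ is linear and satisfies Fubini's theorem.*

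Integration with respect to $E$ is due to Viro and Schapira ([18], [14]). The use of the Euler characteristic in intersection theorems for convex sets goes back to Hadwiger and Klee (see [9]).

For a set $A\subseteq X\times Y$, write
$$A(y)=\{x:(x,y)\in A\},\qquad B(x)=\{y:(x,y)\notin A\}.$$
The next two propositions carry the main idea. We take homology in $x$ and cohomology in $y$ over the set $A$, and we do so in both orders. Homological values lying between the two sides of (1) are familiar in symplectic topology ([19]).

We denote by $\varepsilon:H_*(X)\to k$ the augmentation and by $\tilde H_*(X)$ its kernel. We denote by $\tilde H^*(B)$ the quotient of $H^*(B)$ by the constants, so that $\tilde H^*(\emptyset)=0$.

**PROPOSITION 1.** - *Let $X,Y$ be as in Theorem 1 and let $A\subseteq X\times Y$ be open. Assume that each of the sets $A(y),B(x)$ is empty or acyclic. Put $X'=\{x:B(x)=\emptyset\}$ and $Y'=\{y:A(y)=\emptyset\}$. Then there is a long exact sequence*
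$$\dots\to H^j(Y,Y')\xrightarrow{\ \alpha\ }\bigoplus_{q-p=j}H_p(X)\otimes H^q(Y)\xrightarrow{\ \beta\ }H_{-j}(X,X')\to H^{j+1}(Y,Y')\to\dots$$
*in which $(\varepsilon\otimes{\rm id})\circ\alpha$ is the natural map $H^*(Y,Y')\to H^*(Y)$, and $z\mapsto\beta(z\otimes1)$ is the natural map $H_*(X)\to H_*(X,X')$.*

PROOF. The set $Y'$ is closed. For a singular simplex $\sigma$ of $X$, with image $|\sigma|$, put
$$U_\sigma=\{y\in Y:|\sigma|\subseteq A(y)\},\qquad B_\sigma=Y\setminus U_\sigma=\bigcup_{x\in|\sigma|}B(x).$$
Since $|\sigma|$ is compact, $U_\sigma$ is open. Since $Y$ is compact, the set $\{x:B(x)\subseteq O\}$ is open for every open $O\subseteq Y$. If $|\tau|\subseteq|\sigma|$, then $B_\tau\subseteq B_\sigma$.

Take the resolution of Theorem A. With $\sigma$ ranging over the singular $p$-simplices, define
$$K_{p,q}=\bigoplus_\sigma\Gamma(Y;{\cal S}^q_{U_\sigma}),\qquad L_{p,q}=\bigoplus_\sigma\Gamma(Y;{\cal S}^q),\qquad M_{p,q}=\bigoplus_\sigma\Gamma(B_\sigma;{\cal S}^q).$$
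These are double complexes. One differential comes from the resolution. The other is the singular boundary, combined with the natural inclusions and restrictions of sections. Let $K,L,M$ be the total complexes, graded by $q-p$. Only finitely many values of $q$ occur, so their spectral sequences converge. By Theorem A, the sequence
$$0\to K\to L\to M\to0\tag{3}$$
is exact. We compute the cohomology of its three terms.

The complex $L$ is the tensor product of the singular chain complex $C_*(X)$ with $\Gamma(Y;{\cal S}^\bullet)$. So its cohomology is $H_*(X)\otimes H^*(Y)$.

To treat $K$, fix $q$ and consider the complex of soft sheaves
$$\dots\to\bigoplus_{\dim\sigma=1}{\cal S}^q_{U_\sigma}\to\bigoplus_{\dim\sigma=0}{\cal S}^q_{U_\sigma}\to{\cal S}^q_{Y\setminus Y'}\to0\ .\tag{4}$$
Its stalk at $y\in Y'$ is zero. Its stalk at $y\notin Y'$ is the augmented singular chain complex of $A(y)$, tensored with ${\cal S}^q_y$. So (4) is exact. Let ${\cal Z}_p$ be its sheaf of $p$-cycles. Since the terms of (4) are soft,
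$$H^1(Y;{\cal Z}_p)\cong H^2(Y;{\cal Z}_{p+1})\cong H^3(Y;{\cal Z}_{p+2})\cong\dots$$
These groups vanish, because $Y$ has finite cohomological dimension. Hence (4) remains exact after taking global sections. Therefore the augmentation $K\to\Gamma(Y;{\cal S}^\bullet_{Y\setminus Y'})$ identifies the cohomology of $K$ with $H^*(Y,Y')$.

To treat $M$, note that $B_\sigma=\emptyset$ exactly when $|\sigma|\subseteq X'$. So $\sigma\mapsto\sigma\otimes1$ embeds $C_*(X,X')$ in $M$. We claim that the quotient has zero cohomology. Taking cohomology in $q$ first, we see that it suffices to prove the exactness of the chain complexes
$$D_p=\bigoplus_{\dim\sigma=p}\tilde H^q(B_\sigma)\qquad(q\text{ fixed}).$$

The barycentric subdivision operator ${\rm Sd}$, and the usual chain homotopy between ${\rm Sd}$ and the identity, send $\sigma$ to combinations of simplices $\tau$ with $|\tau|\subseteq|\sigma|$. Hence they act on $D_*$, the coefficient being restricted from $B_\sigma$ to $B_\tau$. Thus every cycle $z$ of $D_*$ is homologous to ${\rm Sd}^\nu z$ for all $\nu$.

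Now let $c\in\tilde H^q(B_\sigma)$ and $x\in|\sigma|$. Since $\tilde H^q(B(x))=0$, the class $c$ vanishes on a closed neighbourhood of $B(x)$ in $B_\sigma$. So there is a neighbourhood of $x$ such that $c$ vanishes on $B_\tau$ whenever $|\tau|\subseteq|\sigma|$ lies in it. By the Lebesgue number lemma, applied in the standard simplex, ${\rm Sd}^\nu(\sigma\otimes c)=0$ for large $\nu$. A cycle is a finite sum of such terms, so it is a boundary. This proves the claim, and the cohomology of $M$ in degree $j$ is $H_{-j}(X,X')$.

The required sequence is the cohomology sequence of (3). The assertions on $\alpha$ and $\beta$ follow from the two identifications just made. △

**PROPOSITION 2.** - *Let $X,Y$ be definable sets, with $Y$ compact. Let $A\subseteq X\times Y$ be a definable set such that each $A(y)$ is open in $X$ and each $B(x)$ is closed in $Y$. Put $\omega(x)=\chi(X,X\setminus\{x\})$. Then $\int_X\omega\,dE=\chi(X)$, and*
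$$\int_Y\chi(A(y))\,dE+\int_X\chi(B(x))\,\omega(x)\,dE=\chi(X)\chi(Y)\ .\tag{5}$$

PROOF. We first show that every definable open subset $U$ of $X$ satisfies
$$\chi(U)=\int_U\omega\,dE\ .\tag{6}$$
Triangulate $X$ compatibly with $U$. For an open simplex $\sigma\subseteq X$, let $T$ be the union of the open simplices of $X$ having $\sigma$ as a face. It is an open neighbourhood of $\sigma$ in $X$. The pair $(T,\sigma)$ is homeomorphic to $(\sigma\times C,\sigma\times\{o\})$, where $C$ is the open cone, with vertex $o$, over a finite union of open simplices. By excision and the Künneth formula,
$$\omega(x)=(-1)^{\dim\sigma}\chi(C,C\setminus\{o\})\qquad(x\in\sigma).$$
In particular, $\omega$ is definable and takes finitely many values.

Now choose $\sigma\subseteq U$ of minimal dimension. Then $\sigma$ is closed in $U$, and $T\subseteq U$. By excision,
$$\chi(U)-\chi(U\setminus\sigma)=\chi(T,T\setminus\sigma)=\chi(C,C\setminus\{o\})=\int_\sigma\omega\,dE\ .$$
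Since $U\setminus\sigma$ is open, (6) follows by induction on the number of simplices.

Next, integrate $\omega(x){\bf 1}_A(x,y)$ over $X\times Y$. Integrating first in $x$, and using (6), we get $\int_Y\chi(A(y))\,dE$. Integrating first in $y$, and using the compactness of $Y$ and $B(x)$, we get
$$\int_X\omega(x)\big(\chi(Y)-\chi(B(x))\big)\,dE\ .$$
The two results are equal. Together with (6) for $U=X$, this gives (5). △

The third tool is a fixed point theorem of Browder type. The closest earlier result known to us is that of Ward ([20]), on upper semicontinuous multifunctions in arcwise connected continua. The representation by a tree used in the proof is classical in hypergraph theory ([6]).

**PROPOSITION 3.** - *Let $Y$ be a hereditarily unicoherent continuum and, for each $y\in Y$, let $H(y)$ be a subcontinuum of $Y$. Assume that each point of $Y$ has a neighbourhood $V$ such that $\bigcap_{y\in V}H(y)\neq\emptyset$. Then $y\in H(y)$ for some $y\in Y$.*

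PROOF. For a non-empty set $S\subseteq Y$, let $[S]$ be the intersection of all the subcontinua containing $S$. These form a downward directed family, so $[S]$ is a continuum. Choose a finite open cover $\{V_i\}$ of $Y$ and points $p_i\in\bigcap_{y\in V_i}H(y)$. Put
$$C(y)=[\{p_i:y\in V_i\}]\ .$$
Then $C(y)\subseteq H(y)$, and $C(y')\supseteq C(y)$ for all $y'$ near $y$. Suppose, by contradiction, that $y\notin C(y)$ for all $y$.

Let ${\cal C}$ be the finite family of continua consisting of $Y$ and of all the non-empty intersections of sets $C(y)$. Choose a finite set $P$ meeting every member of ${\cal C}$. We claim that there is a tree with vertex set $P$ in which $C\cap P$ spans a connected subgraph for every $C\in{\cal C}$.

List ${\cal C}$ as $C_1,\dots,C_s=Y$, so that $C_i\subseteq C_j$ implies $i\leq j$. Starting from the graph $T_0$ on $P$ with no edges, we construct forests $T_0\subseteq T_1\subseteq\dots\subseteq T_s$ with two properties. Each edge of $T_j$ has both ends in some $C_i$ with $i\leq j$. Moreover, $C_i\cap P$ spans a connected subgraph of $T_j$ for all $i\leq j$.

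Assume that $T_{j-1}$ is given, and let two distinct points $p,q\in C_j\cap P$ be joined by a path in $T_{j-1}$. Let $W$ be the union of those $C_i$, with $i<j$, which contain both ends of some edge of this path. Then $W$ is a continuum, so $W\cap C_j$ is connected. Also, $W\cap C_j$ is a finite union of sets $C_l\subseteq C_j$ with $l<j$. Hence some chain of these sets leads from $p$ to $q$, with consecutive members intersecting. Each such intersection belongs to ${\cal C}$, and so it meets $P$. It follows that $p$ and $q$ are joined in $T_{j-1}$ by a path within $C_j\cap P$.

Thus distinct components of the subgraph spanned by $C_j\cap P$ lie in distinct components of $T_{j-1}$. We can therefore connect them by new edges without creating a cycle. This defines $T_j$, and $T_s$ is the required tree.

Let $e=\{p,q\}$ be an edge of $T_s$. Its removal divides $P$ into two parts. If $y\in[\{p,q\}]$, then $C(y)$ cannot contain both $p$ and $q$, for otherwise $y\in C(y)$. So the non-empty set $C(y)\cap P$ lies in one of the two parts. That part is a locally constant function of $y\in[\{p,q\}]$, because $C(y')\supseteq C(y)$ for $y'$ near $y$. Hence it is constant. Direct $e$ towards it.

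Finally, let $p\in P$. Since $p\notin C(p)$, there is a first edge on the path from $p$ to the subtree spanned by $C(p)\cap P$. Taking $y=p$ above, we see that this edge is directed away from $p$. So every vertex has an outgoing edge. This is impossible, since a finite tree has fewer edges than vertices. △

We turn to the main theorems.

*Proof of Theorem 1.* Apply Proposition 1 to the open set $A=\{f<r\}$, so that $X'=X_r$ and $Y'=Y_r$.

$(i)$ Since $X'=Y'=\emptyset$, we have $(\varepsilon\otimes{\rm id})\circ\alpha={\rm id}$ and $\beta(z\otimes1)=z$. The first identity gives
$$H_*(X)\otimes H^*(Y)={\rm im}\,\alpha\ \oplus\ \big(\tilde H_*(X)\otimes H^*(Y)\big).$$
The second shows that $\beta$ is onto, and $\ker\beta={\rm im}\,\alpha$ by exactness. So $\beta$ restricts to an isomorphism of graded spaces
$$\tilde H_*(X)\otimes H^*(Y)\to H_*(X).$$
It carries $\tilde H_*(X)\otimes1$ onto $\tilde H_*(X)$. Passing to the quotients, we obtain
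$$\tilde H_*(X)\otimes\tilde H^*(Y)\cong H_*(X)/\tilde H_*(X)\cong k,$$
where the right-hand side has degree $0$. Therefore both factors are one-dimensional. If they lie in degrees $p$ and $q$, then $q-p=0$.

$(ii)$ Let $X$ be acyclic and $X_r\neq\emptyset$. Then $Y_r=\emptyset$ and $\varepsilon\otimes{\rm id}$ is bijective, so $\alpha$ is bijective. Hence $H_*(X,X_r)=0$, and $X_r$ is acyclic. Now let $Y$ be acyclic and $Y_r\neq\emptyset$. Then $X_r=\emptyset$ and every element of $H_*(X)\otimes H^*(Y)$ has the form $z\otimes1$, so $\beta$ is bijective. Hence $H^*(Y,Y_r)=0$, and $Y_r$ is acyclic. △

*Proof of Theorem 2.* If (1) fails, choose $r$ in the gap as in $(b_2)$. All the sets $A_r(y),B_r(x)$ are then non-empty. Apply Proposition 2 to $A=\{f<r\}$ and reduce (5) modulo $m$. We get $\chi(Y)+\chi(X)\equiv\chi(X)\chi(Y)$, that is,
$$(\chi(X)-1)(\chi(Y)-1)\equiv1\pmod m\ .$$
This contradicts $(a_2)$. △

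*Proof of Theorem 3.* Suppose that some $r$ lies in the gap. Let $\Phi(x)$ be the set of global maxima of $f(x,\cdot)$, which is a continuum by $(b_3)$. The function $x\mapsto\sup_Yf(x,\cdot)$ is lower semicontinuous and $f$ is upper semicontinuous, so $\Phi$ has closed graph. Since $Y$ is compact, $\Phi$ is upper semicontinuous.

By $(a_3)$, the closure $G(y)$ of $A_r(y)$ is non-empty, compact and connected, and $f(\cdot,y)\leq r$ on it. Hence $H(y)=\Phi(G(y))$ is a continuum. If $x\in A_r(y)$, then $\Phi(x)\subseteq H(y')$ for all $y'$ in the neighbourhood $\{y':f(x,y')<r\}$ of $y$. By Proposition 3, there are $y\in Y$ and $x\in G(y)$ such that $y\in\Phi(x)$. Then $\sup_Yf(x,\cdot)=f(x,y)\leq r$, against the choice of $r$.

For the converse, let $K_1,K_2$ be subcontinua of $(Y,d)$ whose intersection is the disjoint union of two non-empty closed sets $Z^+,Z^-$. Pick $p\in Z^+$ and $q\in Z^-$, and put
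$$\varphi(y)=\frac12\left(\frac{d(y,Z^-)-d(y,Z^+)}{d(y,Z^-)+d(y,Z^+)}+\frac{d(y,q)-d(y,p)}{d(y,q)+d(y,p)}\right).$$
Then $|\varphi|\leq1$, and $\varphi$ does not vanish on $K_1\cap K_2$. It equals $1$ only at $p$, and $-1$ only at $q$. Define
$$u_1=-d(\cdot,K_1),\quad u_3=-d(\cdot,K_2),\quad w=\min\{u_1,u_3\},\quad u_2=w+\varphi,\quad u_4=w-\varphi.$$
Identify $S^1$ with the boundary of a square with consecutive vertices $z_1,\dots,z_4$. Put $f(z_i,y)=u_i(y)$, and let $f(\cdot,y)$ be affine on each side.

The sets of global maxima of $u_1,u_2,u_3,u_4$ are $K_1,\{p\},K_2,\{q\}$, and the maximum values are $0,1,0,1$. Consecutive sets meet. So, for $x$ in an open side, $f(x,\cdot)$ has $p$ or $q$ as its only global maximum. Hence $(b_3)$ holds and $\inf_{S^1}\sup_Yf=0$.

A set $A_r(y)$ can be disconnected only if it contains two opposite vertices and neither of the other two. This is excluded by the inequalities
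$$\min\{u_2,u_4\}\leq\min\{u_1,u_3\}\leq\max\{u_2,u_4\}.$$
So $(a_3)$ holds. Finally, $\inf_{S^1}f(\cdot,y)=w(y)-|\varphi(y)|<0$ for all $y$. By compactness, $\sup_Y\inf_{S^1}f<0$. △

We give two applications of Theorem 1. The first shows that acyclicity of level sets is preserved by partial optimization, just as convexity is. Connectedness of solution sets in smooth non-convex minimax problems is studied in [17].

**THEOREM 4.** - *Let $X,Y,f$ be as in Theorem 1. Assume that every $r\in{\bf R}$ is an acyclic level, and that $f(x_0,\cdot)$ is bounded below for some $x_0\in X$. Then $(1)$ holds and, for every $r$, each of the sets*
$$\Big\{x\in X:\sup_Yf(x,\cdot)<r\Big\},\qquad\Big\{y\in Y:\inf_Xf(\cdot,y)\geq r\Big\}$$
*is empty or acyclic. In particular, the set of global maxima of $y\mapsto\inf_Xf(\cdot,y)$ is acyclic.*

PROOF. For $r$ small enough, $Y=B_r(x_0)$, so $Y$ is acyclic. For a fixed $y$, the space $X$ is the increasing union of the open sets $A_r(y)$, so $X$ is acyclic too. By $(i)$, the gap is empty. The two displayed sets are $X_r$ and $Y_r$, so $(ii)$ applies to them. The function $y\mapsto\inf_Xf(\cdot,y)$ is upper semicontinuous on a compact space. So its set of global maxima is either $Y$ or a non-empty set $Y_r$. △

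The second application shows that, for manifolds, the conclusion $(i)$ cannot be improved.

**THEOREM 5.** - *Let $X,Y$ be closed connected manifolds of positive dimension, orientable over $k$. The following assertions are equivalent:*

*$(a)$ there is a continuous $f:X\times Y\to{\bf R}$ with an acyclic level in its gap;*

*$(b)$ $X$ and $Y$ have the same dimension $n$, and both have the homology of $S^n$.*

PROOF. The top homology of each manifold is non-zero, so $(a)$ implies $(b)$ by Theorem 1.

Assume $(b)$. Take a closed coordinate ball $D\subset X$, and let $\pi:X\to S^n$ collapse $W=X\setminus{\rm int}\,D$ to a point. By orientability, $H_n(X)\to H_n(X,W)$ is bijective. The exact sequence of the pair then shows that $W$ is acyclic. Thus all the fibres of $\pi$ are acyclic. By the Vietoris–Begle theorem ([16], Section 6.9), the preimages of closed hemispheres have the Čech cohomology of a point, and so do the preimages of open hemispheres. The latter are manifolds, so they are also acyclic in singular homology.

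Define $\pi':Y\to S^n$ in the same way, and put $f(x,y)=\langle\pi(x),\pi'(y)\rangle$. The gap of $f$ is $]-1,1[$, and $0$ is an acyclic level. △

**REMARK 3.** - We have not been able to decide whether the dimension assumption in Theorem 1 can be dropped when $X$ is compact, $f$ is continuous and $X,Y$ are acyclic. Nor do we know whether definability can be dropped from Theorem 2 when $f$ is separately continuous and its non-empty level sets are contractible.

**REMARK 4.** - Remark 2 of [13] asks whether Theorem 3 of that paper extends to the case $0\in K$. It does, but only because its hypotheses can never be met, whether or not $0\in K$.

There, $K$ is a compact convex set in an inner product space, $f:\bigcup_{\lambda\in{\bf R}}\lambda K\to K$ is continuous, and $0<c<\|f(0)\|$. For some real $\alpha$, it is required that:

- $\langle x,f(x)\rangle=\alpha$ implies $\|f(x)\|<c$;
- $f(x)\neq0$ and $c^2\langle x,f(x)\rangle=\alpha\|f(x)\|^2$ imply $\|f(x)\|\geq c$.

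Schauder's theorem, applied on the convex hull of $\{0\}\cup\alpha c^{-2}K$, gives a point $x$ such that
$$x=\frac{\alpha f(x)}{\max\{\|f(x)\|^2,c^2\}}\ .$$
Here $f(x)\neq0$, since otherwise $x=0$. If $\|f(x)\|\geq c$, the first requirement fails at $x$. If $\|f(x)\|<c$, the second one does. The same argument applies to Theorem 4 of [13].

&nbsp;
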